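\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\rg}[1]{\mathring{#1}}

\title{Limits of Koopman--Lyapunov Synthesis:\\
Smooth Stabilizability of Controllable Polynomial Systems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable linear plant has a stabilizing feedback, and a linear matrix inequality finds one. Koopman-based synthesis seeks a nonlinear counterpart of this fact. We show that no terminating procedure can provide an exact one.
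First, no algorithm decides whether a polynomial plant with nine states and one unconstrained additive input has a smooth globally stabilizing state feedback, even if the plant is known to be \emph{completely controllable} with a controllable linearization. In the negative instances, dynamic and time-varying controllers fail as well, provided that their trajectories depend continuously on the initial state.
Second, consider polynomial plants $\dot x=f(x)+u$, $|u|\leq1$, on an invariant ball in $\R^8$, all of whose states can be steered to the origin. Here stabilizability is undecidable even if the answer is known to be the same for all Lipschitz drifts that vanish at the origin and lie within $1/4$ of $f$.
The stabilizable plants in this second construction have finite kernel Lyapunov certificates. However, no computable function of the plant bounds the number of kernel centers needed, or the best worst-case cost of a continuous controller. The optimal open-loop cost does have a computable bound.
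The proofs turn Novikov's unrecognizable spheres into hypersurfaces that the plant can cross in only one direction.
\end{abstract}

\section{Introduction}
Operator-theoretic control replaces a nonlinear plant by the linear evolution of functions of its state, in the hope of reusing linear synthesis methods \cite{korda}. Two facts make those methods complete in the linear case.
\begin{itemize}
\item \emph{Existence.} Controllability implies that a stabilizing state feedback exists.
\item \emph{Computation.} Stabilizability is equivalent to the feasibility of a linear matrix inequality (LMI) whose size is known in advance.
\end{itemize}

\paragraph{Koopman--Lyapunov synthesis.}
Tang \cite{tang} pursues this program for input-affine plants in the reproducing kernel Hilbert space (RKHS) of a linear--Sobolev kernel. The policy is smooth, the Lyapunov function is a kernel sum of squares, and an operator Lyapunov inequality is reduced to a semidefinite program on sample points. The stabilization guarantee assumes that the resulting closed-loop Koopman semigroup is exponentially stable. That paper leaves open how to enforce this hypothesis from finite data, and asks how the existence of such a controller is related to geometric controllability.

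\paragraph{Problem of interest: an exact criterion.}
Controllable nonlinear plants without continuous stabilizers have long been known \cite{sussmann,brockett}. One could still hope that controllability, together with a further checkable condition, characterizes the stabilizable plants. That condition might be geometric or topological, or it might be the feasibility of a sufficiently large lifted LMI. We prove that no such condition exists, even for polynomial plants with a single input.

\subsection{Relevant Works}
\paragraph{Convex synthesis.}
Kernel-based LMIs for nonlinear optimal control are developed in \cite{hamzi}. The existence of quadratic control Lyapunov functions for bilinear Koopman models is studied in \cite{hanna}. Obstructions to LMI reformulation, such as disconnected sets of linear controllers, are discussed in \cite{lmi}. Our argument does not depend on a choice of lifting or of controller parameterization.

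\paragraph{Topological obstructions.}
Necessary conditions for continuous stabilization include those of Brockett, Coron, and Kvalheim \cite{brockett,coron90,kvalheim23}. They can be circumvented by discontinuous feedback for asymptotically controllable plants \cite{clarke}, and by time-varying feedback for driftless plants that satisfy the Lie algebra rank condition \cite{coron92}. Wilson \cite{wilson} showed that the level sets of a smooth Lyapunov function are homotopy spheres. Kvalheim \cite{kvalheim25} combined this fact with the h-cobordism theorem to study spaces of stable vector fields. This link between stability and differential topology is the closest precursor of our construction within control theory.

\paragraph{Complexity of stabilization.}
Stability is undecidable for saturated linear systems in discrete time \cite{bbkt}; see \cite{bt} for a survey. Deciding whether a polynomial plant has a stabilizing controller is NP-hard \cite{ahmadi}. On the other hand, many problems on compact domains become decidable when a numerical margin is allowed \cite{gao,liu}. An exception of topological origin is the robust solvability of systems of equations \cite{franek}. We know of no earlier undecidability result for the stabilization of completely controllable plants, or for stabilization with a fixed margin on the model error.

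\paragraph{Undecidability in topology.}
Novikov proved that spheres of dimension at least five cannot be recognized algorithmically \cite{vkf,chernavsky}. Nabutovsky carried this over to algebraic hypersurfaces and derived non-computable geometric lower bounds \cite{nab95}, including bounds on the contraction of loops \cite{nab96}. Subsections \ref{sec:wall} and \ref{sec:time} adapt these ideas. The new part is the construction of controllable plants whose stabilizability is \emph{equivalent} to the topological property. It uses Jurdjevic--Quinn damping \cite{jq} and a variant of Wa\.zewski's retract principle \cite{wazewski}.

\subsection{Contributions of This Work}
\begin{enumerate}[nolistsep]
\item Smooth global stabilizability is undecidable for completely controllable polynomial plants with nine states, one unconstrained additive input, and a controllable linearization (Theorem \ref{th:single}).
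\item For null-controllable plants $\dot x=f(x)+u$, $|u|\leq 1$, on an invariant ball in $\R^8$, it is undecidable even with a margin of $1/4$ on the drift (Theorem \ref{th:robust}).
\item Among the stabilizable plants of this second family, the worst-case time and cost that a continuous controller needs have no computable bound (Theorem \ref{th:time}).
\item In the same family, it is undecidable whether an exponentially stable closed-loop Koopman semigroup or a finite kernel certificate exists. The size of the smallest certificate has no computable bound (Theorem \ref{th:koopman}).
\end{enumerate}
The dimensions are fixed, but the polynomial degrees are unbounded. All results are worst-case statements.

\subsection{Notation}
We write $|\cdot|$ and $a\cdot b$ for the Euclidean norm and inner product, $\mathsf e_k$ for the standard basis vectors, and $r_+=\max(r,0)$. Smooth means $C^\infty$. Polynomials handled by algorithms have rational coefficients. Turing machines $\TM$ run on the empty input. Homology has integer coefficients, and a space is \emph{acyclic} if it has the homology of a point. The symbol $\pi$ denotes a policy and $\pi_1$ a fundamental group.

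\section{Preliminaries}
\subsection{Continuous Steering and Capture Time}
Inputs are measurable and locally bounded, and satisfy the input constraint if there is one. A plant is \emph{completely controllable} if every state can be steered exactly to every other state in finite time. Our negative results use the following weak notion of a controller.

\begin{definition}[Continuous steering]
A \emph{continuous steering} of a compact set $\mathbb K$ is a continuous map $(t,x_0)\mapsto x(t;x_0)$ on $[0,\infty)\times\mathbb K$ such that each $x(\cdot\,;x_0)$ is a trajectory of the plant from $x_0$, under some input. Its \emph{capture time} is
\[
\sup_{x_0\in\mathbb K}\ \inf\{t\geq0: |x(t;x_0)|<1/3\}.
\]
\end{definition}
The inner infimum is upper semicontinuous in $x_0$. Hence the capture time is infinite exactly when some trajectory stays in $\{|x|\geq1/3\}$ forever.

\begin{remark}[Controllers covered]\label{rem:covered}
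Any controller whose closed-loop trajectories exist for all $t\geq0$ and depend continuously on the initial plant state defines a continuous steering. It may be dynamic, time-varying, or infinite-dimensional. A merely continuous static feedback that is globally asymptotically stabilizing also yields a steering with finite capture time. Indeed, it has a smooth, proper, strict Lyapunov function \cite{kurzweil}. On a large compact sublevel set, a close smooth approximation of the feedback keeps this function strictly decreasing wherever $|x|\geq1/3$.
\end{remark}

\subsection{Three Classical Results}
\begin{lemma}[Novikov's groups {\cite{vkf,chernavsky}}]\label{lem:novikov}
An algorithm assigns to every Turing machine $\TM$ a finite presentation of a group $G$ with $H_1(G)=H_2(G)=0$, such that $G$ is trivial if and only if $\TM$ halts.
\end{lemma}

\begin{lemma}[Effective real algebraic geometry {\cite{bpr}}]\label{lem:tarski}
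First-order sentences about polynomial equations and inequalities over $\R$ with rational coefficients are decidable. A compact semialgebraic set defined over $\mathbb Q$ can be triangulated algorithmically, compatibly with finitely many given semialgebraic subsets.
\end{lemma}

\begin{lemma}[h-cobordism theorem, relative form {\cite{smale,milnor}}]\label{lem:hcob}
Let $C$ be a compact smooth cobordism of dimension at least $6$ between manifolds with boundary $C_0$ and $C_1$, with a product structure given near its lateral boundary. If $C$, $C_0$, and $C_1$ are contractible, then $C$ has a product structure $C\cong C_0\times[0,1]$ that agrees with the given one near the lateral boundary.
\end{lemma}

\subsection{The Wall Polynomial}\label{sec:wall}
Identify $\R^8$ with $\mathbb C^4$, with coordinates $\xi=(\xi_1,\dots,\xi_4)$, and put
\[
A=\operatorname{diag}(\mathrm i,2\mathrm i,3\mathrm i,4\mathrm i),\qquad R_t=\mathrm e^{tA},\qquad b=(1,1,1,1).
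\]
The maps $R_t$ form an orthogonal action of the circle $S^1$. A function is called \emph{invariant} if this action preserves it. The vectors $R_tb$ span $\R^8$, because $\cos kt$ and $\sin kt$, $1\leq k\leq4$, are linearly independent. Thus the real pair $(A,b)$ is controllable. Define
\[
Z=\{\xi: 1\leq|\xi|\leq3,\ 2|\xi_1|\geq|\xi|\},\qquad Q=\{\xi\in Z:\xi_1\in(0,\infty)\}.
\]
The set $Q$ lies in a $7$-dimensional subspace. In polar coordinates it is the product of $[1,3]$ and a $6$-dimensional disc. The map $(t,\xi)\mapsto R_t\xi$ identifies $S^1\times Q$ with $Z$.

\begin{proposition}[Encoding a machine in a hypersurface]\label{prop:wall}
An algorithm assigns to every $\TM$ a polynomial $P$ on $\R^8$ with the following properties, where $N=\{P\leq0\}$, $W=\{P=0\}$, $H=W\cap Q$, and $G$ is the group of Lemma \ref{lem:novikov}.
\begin{enumerate}[nolistsep,label=(W\arabic*)]
\item $P$ is invariant.
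\item $P<0$ for $|\xi|\leq1$, and $P>0$ for $|\xi|\geq3$.
\item $\nabla P\neq0$ on $W$, and $\xi\cdot\nabla P>0$ at the points of $W$ with $2|\xi_1|\leq|\xi|$.
\item $H$ is acyclic, $N$ is connected, and $\pi_1(H)\cong\pi_1(N)\cong G$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first show that such a polynomial exists, and then search for one.

\emph{Step 1: a smooth model.} The presentation $2$-complex of $G$ has trivial first homology and free second homology. Since $H_2(G)=0$, Hopf's theorem shows that every second homology class is represented by a map of a sphere. Attaching $3$-cells along a basis gives an acyclic complex with fundamental group $G$. It is homotopy equivalent to a finite simplicial complex $\Sigma$ of dimension at most $3$ \cite[Theorem 2C.5]{hatcher}.

Embed $\Sigma$ piecewise linearly in the interior of the $7$-dimensional set $Q\cap\{|\xi|>2\}$, and let $M$ be a smooth regular neighborhood \cite{hirsch}. Then $M$ is acyclic, so $\partial M$ is a homology $6$-sphere by Lefschetz duality. Since $\Sigma$ has codimension at least $3$,
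\[
\pi_1(\partial M)\cong\pi_1(M\setminus\Sigma)\cong\pi_1(M)\cong G.
\]
Join $M$ to $Q\cap\{|\xi|\leq2\}$ by a thickened arc in the interior of $Q$, and round the new corners. The resulting region $Q_0$ is homotopy equivalent to $M$. Its frontier $H_0$ in $Q$ is diffeomorphic to $\partial M$ with an open disc removed. Hence $H_0$ is acyclic with fundamental group $G$.

Let $N_0=\{|\xi|\leq2\}\cup(S^1\times Q_0)$. The two pieces meet in the product of $S^1$ and a contractible set. Van Kampen's theorem gives $\pi_1(N_0)\cong(\mathbb Z\times G)/\mathbb Z\cong G$. Choose a smooth function $P_0$ on $Q$ with regular zero set $H_0$, negative exactly on $Q_0\setminus H_0$, and equal to $|\xi|^2-4$ near $\partial Q$. Extend it invariantly to $Z$, and by $|\xi|^2-4$ outside $Z$. Then $P_0$ satisfies (W1)--(W4).

\emph{Step 2: a polynomial.} Approximate $P_0$ by a polynomial in the $C^1$ norm on $\{|\xi|\leq5\}$, and average it over the circle action. Invariant polynomials of bounded degree form the kernel of the rational linear map $p\mapsto A\xi\cdot\nabla p$, so we may take the coefficients rational. Now add $(|\xi|^2/16)^k$. For large $k$ the sum $P$ is positive on $\{|\xi|\geq3\}$ and is $C^1$-close to $P_0$ on $\{|\xi|\leq3\}$. For a close enough approximation, every convex combination of $P_0$ and $P$ satisfies (W1)--(W3). Its zero set is then regular, and transverse to $Q$ and to the lateral boundary of $Q$. By isotopy, $N\cong N_0$ and $H\cong H_0$, which gives (W4).

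\emph{Step 3: the search.} For a given polynomial, (W1)--(W3) are decidable by Lemma \ref{lem:tarski}. Triangulations yield the homology of $H$ and $N$, and finite presentations of their fundamental groups. Two finite presentations define isomorphic groups exactly when a finite sequence of Tietze transformations connects them. Enumerate all polynomials together with all such sequences, until (W1)--(W4) are verified. The search ends by Step 2.
\end{proof}

We call $W$ the \emph{wall}, and record two consequences. By (W2) and (W3), each ray from the origin with $2|\xi_1|\leq|\xi|$ meets $W$ exactly once. These intersection points form a connected set, which meets the remaining connected part $S^1\times H$ of the wall. Hence $W$ is connected, and the Jordan--Brouwer theorem shows that
\begin{equation}\label{eq:connected}
\{P<0\}\text{ and }\{P>0\}\text{ are connected.}
\end{equation}

\begin{proposition}[The wall as a Lyapunov level set]\label{prop:V}
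If $\TM$ halts, there is a smooth, invariant, proper, positive definite function $V$ on $\R^8$ such that
\begin{enumerate}[nolistsep,label=(V\arabic*)]
\item $V=|\xi|^2$ near the origin, and $\nabla V\neq0$ away from the origin;
\item $\nabla V$ is a positive multiple of $\nabla P$ at each point of $W$;
\item $\xi\cdot\nabla V>0$ at every $\xi\neq0$ outside the interior of $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Now $H$ is acyclic and simply connected, hence contractible. It divides the contractible set $Q$ into $Q_\pm=Q\cap\{\pm P\geq0\}$. By the Mayer--Vietoris sequence both pieces are acyclic. By van Kampen's theorem $\pi_1(Q_-)*\pi_1(Q_+)$ is trivial. Thus both are contractible.

The piece $Q_-$ is a cobordism from the inner face of $Q$ to $H$, and $Q_+$ is a cobordism from $H$ to the outer face. By (W3), radial segments give product structures near their lateral boundaries. Lemma \ref{lem:hcob} provides functions $\phi_\pm:Q_\pm\to[0,1]$ without critical points, equal to $0$ on the initial end and to $1$ on the final end. Their radial derivatives are positive near $\partial Q$.

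The conditions $X\cdot\nabla\phi_\pm>0$ on $Q_\pm$ are open and convex in the vector field $X$. On $H$ both reduce to $X\cdot\nabla P>0$. A partition of unity therefore gives a smooth field $X$ on $Q$ that satisfies them and equals $\xi$ near $\partial Q$. Every orbit of $X$ runs from the inner face through $H$ to the outer face. Extend $X$ equivariantly to $Z$, and by $X(\xi)=\xi$ elsewhere. Each nonzero orbit then runs from the origin to infinity and crosses $W$ once, transversally.

Let $\tau(\xi)$ be the signed flow time from $W$ to $\xi\neq0$. This function is smooth and invariant, and $X\cdot\nabla\tau=1$. It tends to $-\infty$ at the origin and to $+\infty$ at infinity. Fix $\tau_0<\min\{\tau(\xi):|\xi|^2\geq1/2\}$. Let $\psi$ be smooth and unbounded, with $\psi=0$ on $(-\infty,\tau_0]$ and $\psi'>0$ on $(\tau_0,\infty)$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(r)=r$ for $r\leq1/2$ and $\vartheta$ constant for $r\geq1$. Set
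\[
V(\xi)=\vartheta(|\xi|^2)+\psi(\tau(\xi)),\qquad V(0)=0.
\]
Then $X\cdot\nabla V=2|\xi|^2\vartheta'(|\xi|^2)+\psi'(\tau)>0$ for $\xi\neq0$, and $V$ is constant on $W$. All the stated properties follow.
\end{proof}

\section{Single-Input Plants: Undecidability under Complete Controllability}
\begin{problem}[Stabilization of a controllable plant]\label{prob:single}
Given a polynomial vector field $f$ on $\R^9$ with $f(0)=0$, such that
\[
\dot x=f(x)+\mathsf e_9u,\qquad u\in\R,
\]
is completely controllable and has a controllable linearization at the origin, decide whether a smooth feedback makes the origin globally asymptotically stable.
\end{problem}

\subsection{The Plant and Its Controllability}
A wall that can only be crossed inward would destroy complete controllability. We therefore add a second wall, the zero set of the invariant polynomial
\[
E(\xi)=\tfrac1{16}|\xi|^2+4|\xi_1|^2-1 .
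\]
We have $E\geq1/16$ on $Z$, and $E<0$ for $|\xi|<1/3$. At $\xi=(0,3,0,0)$ we have $E<0<P$, so the ellipsoid protrudes from $N$. On a ray with $2|\xi_1|\geq|\xi|$, the inequality $E\leq0$ forces $|\xi|<1$, and every other ray meets $W$ once. Hence
\begin{equation}\label{eq:star}
D=\{P\leq0,\ E\leq0\}\quad\text{and}\quad\Omega_0=\{P<0,\ E<0\}\quad\text{are star-shaped about }0.
\end{equation}
Let $Y=\xi+cE^2\nabla P$. By (W3), a large enough integer $c$ gives
\begin{equation}\label{eq:Y}
Y\cdot\nabla P>0\text{ on }\{P=0\},\qquad Y\cdot\nabla E=2\text{ on }\{E=0\},
\end{equation}
and Lemma \ref{lem:tarski} lets us find such a $c$. The plant has state $x=(\xi,\zeta)\in\R^8\times\R$ and reads
\begin{equation}\label{eq:plant}
\dot\xi=F(\xi,\zeta):=A\xi+\zeta\,(PE)^2\,b-\zeta^2\bigl(1+\zeta^2(E-P)\bigr)Y,\qquad \dot\zeta=u .
\end{equation}
Since $P$ and $E$ are invariant, each $h\in\{P,E\}$ satisfies
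\begin{equation}\label{eq:cross}
\dot h=\zeta\,(PE)^2\,b\cdot\nabla h-\zeta^2\bigl(1+\zeta^2(E-P)\bigr)Y\cdot\nabla h
\end{equation}
along trajectories. On either wall the first term vanishes. A small constant $\zeta\neq0$ therefore gives a transversal inward crossing. Where $E<P$, a large constant $\zeta$ gives a transversal outward crossing.

\begin{proposition}[Complete controllability]\label{prop:cc}
For every $\TM$, the plant \eqref{eq:plant} is completely controllable, and its linearization at the origin is controllable.
\end{proposition}
\begin{proof}
Call the connected components of $\{PE\neq0\}$ \emph{cells}. Let $\xi_0$ lie in a cell $\Omega$. With $u=0$, the solution $(R_t\xi_0,0)$ is $2\pi$-periodic. The linearization along it is
\[
\delta\dot\xi=A\,\delta\xi+\gamma b\,\delta\zeta,\qquad\delta\dot\zeta=\delta u,\qquad\gamma=(PE)^2(\xi_0)>0 .
\]
This system is controllable because $(A,b)$ is. The case $\xi_0=0$ proves the second claim. By the implicit function theorem, any two states near $(\xi_0,0)$ can be steered to each other in time $2\pi$. Since $\Omega$ is connected, all states in an open neighborhood of $\Omega\times\{0\}$ are mutually reachable.

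A constant input applied for a short time $\epsilon$ changes $\zeta$ to any prescribed value, while $\xi$ moves by $O(\epsilon)$. The same is true backward in time. Hence all states of $\Omega\times\R$ are mutually reachable. If $\xi$ lies on a wall, first move $\zeta$ to a small nonzero value in this way, and then hold it constant. By \eqref{eq:Y} and \eqref{eq:cross}, the trajectory enters a cell. Thus every state can reach some $\Omega\times\R$, and, by the same argument in reverse time, can be reached from one.

It remains to connect every cell $\Omega$ with the cell $\Omega_0$ in both directions. Each crossing below takes place at a point that lies on exactly one wall.
\begin{enumerate}[nolistsep]
\item Suppose that $P>0>E$ on $\Omega$. The set $\{E<0\}$ is connected and contains the origin, so $\partial\Omega$ has a point with $P=0>E$. There we can cross to and from $\Omega_0$.
\item Suppose that $P,E>0$ on $\Omega$. The set $\{P>0\}$ is connected and meets $\{E<0\}$, so $\partial\Omega$ has a point with $E=0<P$. There we can cross to and from a cell of the first kind.
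\item Suppose that $P<0<E$ on $\Omega$. By \eqref{eq:connected}, $\partial\Omega$ has a point with $P<0=E$, where we can cross into $\Omega_0$. Moreover, $\overline\Omega$ is compact and $E$ has no local maximum. The maximum of $E$ on $\overline\Omega$ is therefore attained at a boundary point with $P=0<E$. There we can enter $\Omega$ from a cell of the second kind.
\end{enumerate}
These cases cover all cells other than $\Omega_0$.
\end{proof}

\subsection{Stabilization and Its Obstruction}
\begin{proposition}[A stabilizer in the halting case]\label{prop:yes}
If $\TM$ halts, a smooth feedback $\pi$ with $\pi(0)=0$ makes the origin of \eqref{eq:plant} globally asymptotically stable and locally exponentially stable.
\end{proposition}
\begin{proof}
Take $V$ from Proposition \ref{prop:V}. By (V2) and \eqref{eq:Y}, $Y\cdot\nabla V>0$ on $W$. The same inequality holds on $\{E=0\}$ by (V3), since $Y=\xi$ there. Put $\beta=b\cdot\nabla V$ and $\alpha=-\varepsilon\beta$. Invariance of $V$ gives
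\[
\nabla V\cdot F(\xi,\alpha)=-\varepsilon k\beta^2,\qquad
k=(PE)^2+\varepsilon\bigl(1+\varepsilon^2\beta^2(E-P)\bigr)Y\cdot\nabla V .
\]
Every point has a neighborhood on which $k>0$ for all sufficiently small $\varepsilon>0$. Near a point of either wall the second term is positive, and near any other point the first term dominates. Hence we can choose a smooth positive function $\varepsilon(\xi)$ for which $k>0$ everywhere.

We pass through the integrator by backstepping. Let $e=\zeta-\alpha(\xi)$, and write $F(\xi,\zeta)=F(\xi,\alpha)+eF_1$ with the smooth field $F_1=\int_0^1\partial_\zeta F(\xi,\alpha+re)\,\mathrm dr$. Under the feedback
\[
\pi=\nabla\alpha\cdot F-\nabla V\cdot F_1-e,
\]
the proper, positive definite function $V+e^2/2$ has derivative $-\varepsilon k\beta^2-e^2$.

Suppose that this derivative vanishes along a trajectory. Then $\beta=e=0$, so $\zeta=0$ and $\xi(t)=R_t\xi(0)$. Invariance of $V$ yields
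\[
0=\beta(R_t\xi(0))=b\cdot R_t\nabla V(\xi(0))=R_{-t}b\cdot\nabla V(\xi(0))\quad\text{for all }t .
\]
The vectors $R_{-t}b$ span $\R^8$, so $\nabla V(\xi(0))=0$ and $\xi(0)=0$. LaSalle's principle gives global asymptotic stability.

Along the linearized closed loop, $|\xi|^2+e^2/2$ has derivative $-4\varepsilon(0)P(0)^2(b\cdot\xi)^2-e^2$. The same argument shows that the linearization is asymptotically stable. This proves local exponential stability.
\end{proof}

\begin{proposition}[An obstruction in the non-halting case]\label{prop:no}
If \eqref{eq:plant} has a continuous steering of $\{|x|\leq3\}$ with finite capture time, then $\TM$ halts.
\end{proposition}
\begin{proof}
For $a\in N$, let $\xi(t;a)$ be the $\xi$-component of the trajectory from $(a,0)$, and put
\[
\theta(a)=\inf\{t\geq0:E(\xi(t;a))<0\}.
\]
The function $\theta$ is upper semicontinuous and is bounded by the capture time $T$. If $\theta(a)>0$, then $E\geq0$ on $[0,\theta(a)]$. We claim that on this interval
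\begin{equation}\label{eq:oneway}
P\leq0,\qquad\text{and once $E$ vanishes it remains zero.}
\end{equation}
Suppose that $P$ vanishes at a time $t_0$ and is positive on $(t_0,t_1]$, where $t_1\leq\theta(a)$. At $t_0$ we have $E-P\geq0$ and $Y\cdot\nabla P>0$. The last term of \eqref{eq:cross}, with its minus sign, is thus nonpositive just after $t_0$. So $\dot P\leq CP$ there for some constant $C$, and Gr\"onwall's inequality contradicts $P>0$. This proves $P\leq0$. If $E$ became positive after a zero, then $E-P\geq0$ at the last such zero, and the same argument applies to $h=E$. This proves \eqref{eq:oneway}.

In particular, $\xi(\theta(a);a)\in D$ for all $a\in N$. Let $[\,\cdot\,]:N\to N/D$ be the map that collapses $D$ to a point, and define
\[
\Psi(t,a)=\bigl[\xi(\min\{t,\theta(a)\};a)\bigr],\qquad(t,a)\in[0,T]\times N .
\]
We check that $\Psi$ is continuous. Let $(t_n,a_n)\to(t,a)$, and put $s_n=\min\{t_n,\theta(a_n)\}$ and $s_*=\min\{t,\theta(a)\}$. It suffices to treat subsequences along which $s_n$ converges, say to $s$. Then $s\leq s_*$ by upper semicontinuity, and $\Psi(t_n,a_n)\to[\xi(s;a)]$. If $s=s_*$, this limit is $\Psi(t,a)$. If $s<s_*$, then $s_n=\theta(a_n)$ for large $n$, so $\xi(s;a)\in D$. By \eqref{eq:oneway}, $\xi(s_*;a)\in D$ as well, and the limit is again $\Psi(t,a)$.

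Thus $\Psi$ is a homotopy from the collapsing map to a constant map. The pair $(N,D)$ is triangulable and $D$ is contractible by \eqref{eq:star}, so the collapsing map is a homotopy equivalence \cite[Proposition 0.17]{hatcher}. Hence $N$ is contractible. By (W4), $G$ is trivial and $\TM$ halts.
\end{proof}

The three propositions, together with the undecidability of the halting problem, give the main result.

\begin{theorem}[Undecidability under complete controllability]\label{th:single}
An algorithm assigns to every Turing machine $\TM$ a polynomial plant $\dot x=f(x)+\mathsf e_9u$ on $\R^9$, with $f(0)=0$ and $u\in\R$. The plant is completely controllable and has a controllable linearization at the origin.
\begin{enumerate}[nolistsep]
\item If $\TM$ halts, a smooth static feedback stabilizes the origin globally asymptotically and locally exponentially.
\item If $\TM$ does not halt, every continuous steering of $\{|x|\leq3\}$ has a trajectory with $|x(t)|\geq1/3$ for all $t\geq0$.
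\end{enumerate}
Consequently, Problem \ref{prob:single} is undecidable. It remains so if the controllers of Remark \ref{rem:covered} are allowed.
\end{theorem}

\begin{corollary}[No exact finite program and no complete list of obstructions]\label{cor:lmi}
No algorithm converts each plant of Problem \ref{prob:single} into a finite system of linear or bilinear matrix inequalities, with rational data, that is feasible exactly when the plant is smoothly globally stabilizable. Moreover, every sound and algorithmically checkable system of finite non-stabilizability certificates misses some non-stabilizable plant of this class.
\end{corollary}
\begin{proof}
Feasibility would be decidable by Lemma \ref{lem:tarski}. A complete system of certificates would let us enumerate the non-halting machines, which is impossible.
\end{proof}

\section{Bounded-Input Plants: Robustness and the Cost of Continuity}
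The plant \eqref{eq:plant} relies on exact algebraic identities, whereas a model learned from data is only approximate. We now show that a tolerance does not remove the difficulty. Let $\X=\{x\in\R^8:|x|\leq4\}$. For a polynomial field $f$ with $f(0)=0$, let $\mathcal F(f)$ be the set of Lipschitz fields $\tilde f$ on $\X$ with $\tilde f(0)=0$ and $\max_\X|\tilde f-f|\leq1/4$. Consider the plants
\begin{equation}\label{eq:zermelo}
\dot x=\tilde f(x)+u,\qquad|u|\leq1,\qquad\tilde f\in\mathcal F(f).
\end{equation}

\begin{problem}[Stabilization with a margin]\label{prob:robust}
A polynomial field $f$ is given. For every plant \eqref{eq:zermelo}, it is known that $\X$ is forward invariant under all inputs and that all states of $\X$ can be steered to the origin. It is also known that either all of these plants can be asymptotically stabilized on $\X$ by smooth feedback with $|\pi|\leq1$, or none can. Decide which case holds.
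\end{problem}

\subsection{The Plant and Its Stabilizability}
Take $P$ from Proposition \ref{prop:wall}. Compute rationals $\delta,\mu>0$ such that the collar $\{x\in\X:|P|\leq2\delta\}$ lies in $\{1<|x|<3\}$ and $|\nabla P|\geq\mu$ on it. The gradient lines of $P$ identify this collar with $W\times[-2\delta,2\delta]$. Define the continuous semialgebraic field
\[
f^\circ=-2\Bigl(1-\frac{|P|}{\delta}\Bigr)_+\frac{\nabla P}{|\nabla P|}-2\chi(|x|)\frac{x}{|x|},\qquad\chi(r)=(1-|4r-2|)_++(r-3)_+ .
\]
Each term is understood to be zero where its scalar coefficient vanishes. This field is an inward current of speed $2$ on $W$ and on the spheres of radii $1/2$ and $4$, and $|f^\circ|\leq2$ on $\X$.

By the Weierstrass theorem and Lemma \ref{lem:tarski}, a search finds a polynomial field $f$ with $f(0)=0$ and $|f-f^\circ|\leq1/4$ on $\X$. Then $|\tilde f-f^\circ|\leq1/2$ for all $\tilde f\in\mathcal F(f)$. On each of the three hypersurfaces, the outward normal velocity in \eqref{eq:zermelo} is at most $-2+1/2+1<0$. Hence
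\begin{equation}\label{eq:inv}
\X,\ N,\text{ and }\{|x|\leq1/2\}\text{ are forward invariant under all inputs.}
\end{equation}

\begin{proposition}[Null controllability in computable time]\label{prop:null}
One can compute $T_0$ from $\TM$ such that, for every plant \eqref{eq:zermelo}, every state of $\X$ can be steered to the origin within time $T_0$.
\end{proposition}
\begin{proof}
Every velocity $f^\circ(x)+w$ with $|w|\leq1/2$ is available. The sets $D_+=\{|x|\leq3,\ P\geq\delta\}$ and $D_-=\{P\leq-\delta\}$ are compact domains with smooth boundary. They are connected, since they are retracts of the sets in \eqref{eq:connected}. By compactness, there is an integer $m_0$ such that any two points of $D_\pm$ are joined in $D_\pm$ by a polygonal path with at most $m_0$ segments. Lemma \ref{lem:tarski} lets us find such an $m_0$. Each segment has length at most $6$.

Steer as follows, omitting the stages that the initial state has already passed. Move radially to $|x|=3$. Follow a polygonal path in $D_+$ to $\{P=\delta\}$. Follow the direction $-\nabla P$ to $\{P=-\delta\}$. Follow a polygonal path in $D_-$ toward the origin until $|x|\leq1$. Then move radially to the origin. In every stage $f^\circ$ vanishes or points in the direction of motion, so a speed of at least $1/2$ is available. Thus $T_0=4+24m_0+4\delta/\mu$ suffices.
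\end{proof}

\begin{proposition}[A common stabilizer in the halting case]\label{prop:common}
Suppose that $\TM$ halts, and let $\ell\geq2$. There are a smooth positive definite function $U$ on $\X$, equal to $|x|^2$ near the origin, a smooth policy $\pi$ with $\pi(0)=0$ and $|\pi|<1$, and a constant $c_0>0$, such that
\begin{equation}\label{eq:descent}
\nabla U\cdot(\tilde f+\pi)\leq-c_0|x|^2\quad\text{on }\X
\end{equation}
for every $\ell$-Lipschitz $\tilde f\in\mathcal F(f)$.
\end{proposition}
\begin{proof}
By (V2), $\nabla V\cdot\nabla P>0$ on a thinner collar $W\times[-\delta',\delta']$. Choose an increasing diffeomorphism of $[-2\delta,2\delta]$ that is the identity near the endpoints and maps $[-\delta,\delta]$ into $[-\delta',\delta']$. Acting on the second factor of the collar, it defines a diffeomorphism $\Theta$ of $\X$. Put $U=V\circ\Theta$. Then $\nabla U\cdot\nabla P>0$ where $|P|\leq\delta$. Together with (V3), this gives $\nabla U\cdot f^\circ\leq0$ on $\X$. By (V1), $|\nabla U|\geq c_1|x|$ for some $c_1>0$. Define
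\[
\pi=-\frac{\nabla U}{\sqrt{\varepsilon^2+|\nabla U|^2}},\qquad\varepsilon=\frac{c_1}{2\ell},\qquad\sigma(x)=\min\{1,2\ell|x|\}.
\]
Then $|\pi|\geq\sigma/\sqrt2$. Since $f^\circ=0$ for $|x|\leq1/4$ and $\ell\geq2$, we also have $|\tilde f-f^\circ|\leq\sigma/2$. Finally $\sigma\geq|x|/4$ on $\X$. Therefore
\[
\nabla U\cdot(\tilde f+\pi)\leq-\Bigl(\frac1{\sqrt2}-\frac12\Bigr)\sigma|\nabla U|\leq-\frac{c_1}{20}|x|^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Undecidability with a fixed margin]\label{th:robust}
An algorithm assigns to every $\TM$ a polynomial field $f$ on $\R^8$ with $f(0)=0$, and a time $T_0$. Every plant \eqref{eq:zermelo} leaves $\X$ invariant and can be steered from any state of $\X$ to the origin within time $T_0$.
\begin{enumerate}[nolistsep]
\item If $\TM$ halts, then for each $\ell$ a single smooth policy with $|\pi|<1$ exponentially stabilizes, on $\X$, all these plants with $\ell$-Lipschitz drift.
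\item If $\TM$ does not halt, none of these plants has a continuous steering of $\X$ with finite capture time.
\end{enumerate}
Consequently, Problem \ref{prob:robust} is undecidable.
\end{theorem}
\begin{proof}
The first case follows from \eqref{eq:descent}, because $U$ is comparable to $|x|^2$. For the second, suppose that a continuous steering has finite capture time $T$. By \eqref{eq:inv}, its restriction to $[0,T]\times N$ deforms $N$, within $N$, into the ball of radius $1/2$. So $N$ is contractible, and $\TM$ halts by (W4).
\end{proof}

\subsection{Capture Time and Control Performance}\label{sec:time}
From now on we consider the nominal plant $\dot x=f(x)+u$, $|u|\leq1$. With stage cost $|x|^2+|u|^2\leq17$, its optimal open-loop cost is at most $17T_0$ from every state of $\X$. In contrast, a steering with capture time $T$ has worst-case cost at least $T/9$.

\begin{theorem}[No computable bound on the cost of continuity]\label{th:time}
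Let $\Phi$ be any computable function from Turing machines to positive integers. There are infinitely many halting machines $\TM$ for which every continuous steering of $\X$, for the nominal plant, has capture time greater than $\Phi(\TM)$. In particular, among these stabilizable plants, no computable function bounds the ratio between the best worst-case cost of a continuous steering and the worst-case optimal open-loop cost.
\end{theorem}
\begin{proof}
Suppose that there are only finitely many such machines. After increasing $\Phi$ at finitely many arguments, every halting $\TM$ has a continuous steering with capture time at most $T=\Phi(\TM)$. We use this to enumerate the non-halting machines.

\emph{A finite test.} Given any $\TM$, compute a rational $\eta>0$ such that the closed $7\eta$-neighborhood of $N$ lies in $N^+=\{x\in\X:P\leq2\delta\}$. The set $N^+$ retracts onto $N$. Let $p:[0,1]\to N$ be a closed polygon based at the origin, with rational vertices at equally spaced parameter values. Compute an integer Lipschitz bound $L_p$ for it, and set
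\[
L=3L_p+12(T+1),\qquad m=\lceil L/\eta\rceil .
\]
Let $\Lambda$ be the finite set of points of $\frac\eta2\mathbb Z^8$ within distance $\eta$ of $N$. Form a graph whose vertices are the $m$-tuples in $\Lambda$ with cyclically consecutive entries at most $3\eta$ apart. Join two tuples if all their corresponding entries are at most $3\eta$ apart.

Rounding to a nearest grid point, by a fixed rule, moves a point by less than $\eta$. Hence an $L$-Lipschitz loop in $N$, sampled at the times $j/m$ and rounded, gives a vertex. Two such loops at uniform distance at most $\eta$ give equal or adjacent vertices. We say that $p$ \emph{passes} if its vertex is connected to the zero tuple. This is decidable.

\emph{If $p$ passes, it is contractible in $N$.} Each vertex spans a closed polygon within distance $4\eta$ of $N$. The straight-line homotopy between the polygons of adjacent vertices stays within $7\eta$ of $N$. The one between $p$ and its rounded polygon stays within $2\eta$. So $p$ is contractible in $N^+$, and hence in $N$.

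\emph{If $\TM$ halts, every $p$ passes.} For $x\in N$, let $\gamma_x:[0,T+1]\to N$ follow the steering until time $T$ and then move linearly to the origin. By \eqref{eq:inv}, this path stays in $N$. It is $4$-Lipschitz and depends continuously on $x$. For $r\in[0,1]$, concatenate $p|_{[0,r]}$, the path $\gamma_{p(r)}$, and the reverse of $\gamma_0$, giving each one third of the parameter interval. This is a continuous family of $L$-Lipschitz loops in $N$.

At $r=0$ and at $r=1$, the last two pieces traverse $\gamma_0$ forward and backward. Shrink this excursion by truncation, and at $r=1$ reparameterize the remaining loop to $p$. Neither operation violates the Lipschitz bound. Thus $p$ is homotopic to the zero loop through $L$-Lipschitz loops. Sampling the homotopy finely gives a path in the graph.

If $\TM$ does not halt, then $\pi_1(N)\neq1$. Some rational polygon in the interior of $N$ is then not contractible, and it fails the test. So $\TM$ does not halt exactly when some polygon fails. Testing all machines and polygons in turn would enumerate the non-halting machines, which is impossible. The last assertion follows by replacing $\Phi$ with $153\lceil T_0\rceil\Phi$.
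\end{proof}

\section{Consequences for Koopman-Based Synthesis}
We now express these results in the function space of \cite{tang}, keeping the bound $|u|\leq1$. Fix a Wendland kernel $\kappa$ on $\R^8$ of class at least $C^2$, with a rational length scale. It is semialgebraic, and its RKHS on $\X$ is $H^s(\X)$, up to equivalence of norms, for some $s>5$ \cite{wendland}. The linear--Sobolev kernel $\rg\kappa(x,x')=(x\cdot x')\kappa(x,x')$ has the RKHS
\[
\rg H^s(\X)=\Bigl\{\,w=\sum_{k=1}^8x_kg_k:\ g_k\in H^s(\X)\Bigr\},
\]
where $\|w\|^2$ is the minimum of $\sum_k\|g_k\|^2$ over all representations \cite{aronszajn}. For a smooth policy with $\pi(0)=0$ and $|\pi|\leq1$, let $S_\pi^t$ be the flow of $f+\pi$. Its Koopman semigroup is $K_\pi^tw=w\circ S_\pi^t$.

\begin{definition}[Kernel certificate]
A \emph{kernel certificate of size $n$} consists of centers $a_1,\dots,a_n\in\X$, an $n\times n$ matrix $\mathsf P\succeq0$, and an $8\times n$ matrix $\mathsf C$, with the following property. Writing $\mathsf g(x)=[\rg\kappa(x,a_i)]_{i=1}^n$, the functions $v=\mathsf g^\top\mathsf P\mathsf g$ and $\pi=\mathsf C\mathsf g$ satisfy
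\[
|\pi|\leq1,\qquad\nabla v\cdot(f+\pi)\leq-|x|^2\qquad\text{on }\X .
\]
\end{definition}

\begin{theorem}[Koopman controllers and their certificates]\label{th:koopman}
For the nominal plant of Theorem \ref{th:robust}, the following are equivalent.
\begin{enumerate}[nolistsep,label=(\alph*)]
\item $\TM$ halts.
\item Some smooth policy with $\pi(0)=0$ and $|\pi|\leq1$ satisfies $\|K_\pi^t\|\leq C\mathrm e^{-\omega t}$ on $\rg H^s(\X)$ for all $t\geq0$, with $C,\omega>0$.
\item A kernel certificate of finite size exists.
\end{enumerate}
On the halting machines, neither the smallest certificate size nor the infimum of $\omega^{-1}\log(12C)$ in (b) is bounded by a computable function of $\TM$.
\end{theorem}
\begin{proof}
\emph{(b) implies (a).} The adjoint of $K_\pi^t$ maps $\rg\kappa(\cdot,x)$ to $\rg\kappa(\cdot,S_\pi^tx)$, and $\|\rg\kappa(\cdot,x)\|$ is a constant multiple of $|x|$. Hence $|S_\pi^tx|\leq4C\mathrm e^{-\omega t}$, and the capture time is at most $\omega^{-1}\log(12C)$. Theorem \ref{th:robust} gives (a). Theorem \ref{th:time} shows that this quantity has no computable bound.

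\emph{(c) implies (a).} The policy is Lipschitz, and every trajectory satisfies $\int_0^\infty|x|^2\,\mathrm dt\leq\max_\X v$. The capture time is therefore finite, and Theorem \ref{th:robust} applies.

\emph{(a) implies (b).} Take $U$ and $\pi$ from Proposition \ref{prop:common}, with $\ell$ at least the Lipschitz constant of $f$. Using a cutoff supported where $U=|x|^2$ and $|f(x)+x|<1$, blend $\pi$ convexly with $-f(x)-x$. This preserves $|\pi|<1$ and \eqref{eq:descent} for $\tilde f=f$, possibly with a smaller $c_0$. The closed loop now equals $\dot x=-x$ near the origin. Hence there is a $T$ with $S_\pi^t=\mathrm e^{-(t-T)}S_\pi^T$ on $\X$ for $t\geq T$.

For $t\leq T$, the maps $S_\pi^t$ are smooth embeddings of $\X$ into itself that fix the origin. So $K_\pi^t$ is bounded on $\rg H^s(\X)$, uniformly for these $t$. For $0<\lambda\leq1$ and $g\in H^s(\X)$, the $L^2$ norm of $g(\lambda\,\cdot)$ is at most a constant times $\sup|g|$. Its top-order Sobolev seminorm is at most $\lambda^{s-4}$ times that of $g$. By Sobolev embedding, these dilations are uniformly bounded on $H^s(\X)$. The linear factors then give $\|w(\lambda\,\cdot)\|\leq C'\lambda\|w\|$ on $\rg H^s(\X)$. Taking $\lambda=\mathrm e^{-(t-T)}$ proves (b).

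\emph{(a) implies (c).} Rescale $U$ so that $\nabla U\cdot(f+\pi)\leq-2|x|^2$. Then $U=\sum_kw_k^2$ with $w_k=x_k\sqrt U/|x|$, and $\sqrt U/|x|$ is smooth. Thus the $w_k$ and the components of $\pi$ belong to $\rg H^s(\X)$. Approximate them in this space by finite kernel expansions, with a common set of centers. Since $s>5$, an error $r$ of norm $\epsilon$ satisfies $|r(x)|=O(\epsilon)|x|$ and $|\nabla r|=O(\epsilon)$. The sum of squares of the approximated $w_k$ has the form $\mathsf g^\top\mathsf P\mathsf g$ with $\mathsf P\succeq0$. The left side of the descent inequality changes by $O(\epsilon)|x|^2$, and $\max_\X|\pi|<1$ persists for small $\epsilon$. This gives a certificate.

Finally, for fixed $n$, the existence of a certificate of size at most $n$ is a first-order sentence over $\R$. A computable bound on the smallest size would therefore decide (c) by Lemma \ref{lem:tarski}, and hence would decide halting.
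\end{proof}

Data are called \emph{informative for stabilization} if one controller stabilizes all plants consistent with them \cite{waarde}. Because Theorem \ref{th:robust} has a margin, it applies to finite data directly.

\begin{corollary}[Informativity is undecidable]
Consider plants $\dot x=\tilde f(x)+u$, $|u|\leq1$, on $\X$. No algorithm decides, from finitely many exact rational samples $(a_i,\tilde f(a_i))$ and a rational Lipschitz bound $\ell$, whether one smooth policy asymptotically stabilizes all consistent plants on $\X$.
\end{corollary}
\begin{proof}
Compute a Lipschitz bound $\ell\geq2$ for the field $f$ of Theorem \ref{th:robust}. Sample $f$ on a finite rational set that contains the origin and has fill distance at most $1/(8\ell)$ in $\X$. Every consistent $\ell$-Lipschitz field belongs to $\mathcal F(f)$. So the data are informative exactly when $\TM$ halts.
\end{proof}

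\section{Conclusions and Discussions}
\paragraph{Conclusion of this paper.}
No decidable condition characterizes smooth global stabilizability, even among completely controllable single-input polynomial plants with controllable linearization. With bounded inputs, the same holds on a compact invariant set and with a fixed model tolerance. For those plants a finite kernel Lyapunov certificate exists whenever a stabilizer does, but its size cannot be bounded in advance by a computable function. A Koopman-based method that is sound and always terminates must therefore miss some stabilizable plants. Methods that are sufficient only, that exploit additional structure, or that use discontinuous controllers are not excluded.

\paragraph{Open problems.}
The dimensions eight and nine come from the construction, and we do not claim that they are minimal. We do not know whether undecidability holds in dimension three, at a fixed polynomial degree, or for finite-dimensional bilinear plants. Our margin and cost results use eight bounded inputs, and we have not proved them for the single-input family.

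\end{document}
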